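\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,amsthm,geometry,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ind}{\mathds{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\title{Minimax learning rates with dimension-free constants\\ for classification problems with $RBV^2$ decision boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

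\begin{document}
\maketitle

\begin{abstract}
We consider learning a classifier on the $d$-dimensional unit ball whose decision boundary is the graph of an $RBV^2$ function. Lerma-Pineda, Petersen, Frieder, and Lukasiewicz bounded the risk of a neural network trained on $m$ samples by $C_{d,\kappa}\,m^{-(d+3)/(3d+3)+\kappa}$ for every $\kappa>0$. We show that Hinge loss minimization with weight decay achieves $C\,m^{-(d+2)/(3d)}$, with no logarithmic factor and with a constant that does not depend on the dimension. This rate is minimax optimal. The same estimator attains the optimal rate under every polynomial margin condition, without any tuning. As a first step, we prove that shallow networks approximate $RBV^2$ functions uniformly at the rate of Matou\v{s}ek and Siegel with an absolute constant.
\end{abstract}

\section{Introduction}

Neural networks (NNs) are routinely trained on inputs with thousands of coordinates. A common explanation of their success, going back to Barron \cite{barron}, is that they approximate certain function classes at a rate whose exponent stays bounded away from zero as the dimension $d$ grows. The exponent alone, however, does not rule out the curse of dimensionality. A bound $C_d\,m^{-1/3}$ with an unspecified constant $C_d$ says nothing about a sample of realistic size $m$.

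We address both the exponent and the constant for binary classification. The target is a \emph{horizon function} $h(x)=\Ind_{x_i\le f(x^{[i]})}$ on the closed unit ball $B_1^d$, where $x^{[i]}$ is $x$ with its $i$-th coordinate deleted. The function $f$ belongs to $RBV^2$, the space associated with weight decay in shallow ReLU networks \cite{parhi}.

This model was studied by Lerma-Pineda, Petersen, Frieder, and Lukasiewicz \cite{source}. Their learning theorem \cite[Theorem 4.5]{source} states that, for $d\ge4$ and $\kappa>0$, an empirical Hinge loss minimizer over a suitable set of NNs has expected misclassification probability
\begin{equation}\label{eq:old}
 \lesssim_{d,\kappa} m^{-\frac{d+3}{3d+3}+\kappa}.
\end{equation}
We replace \eqref{eq:old} by the exact minimax rate and remove the dimension from the constant.

\subsection{Our contribution}

Throughout the paper, $d\ge2$ and
\[
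 n\coloneqq d-1,\qquad p\coloneqq\frac{2n}{n+3}=\frac{2d-2}{d+2}\in[1/2,2),\qquad\text{so that}\quad \frac1p=\frac12+\frac3{2n}.
\]
The letters $c,C,c_0,C_0,\dots$ denote positive \emph{absolute} constants. Any dependence on a parameter is shown by a subscript, as in $C_\alpha$. We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set.

\paragraph*{Approximation of $RBV^2$ functions:}
The uniform approximation rate $N^{-1/p}$ is known with a constant that depends on the dimension \cite{matousek,siegel,source}. Proposition \ref{prop:approx} removes this dependence.

\begin{proposition}
For all $n,N\in\N$ and $f\in RBV^2(B_1^n)$, there is a shallow ReLU NN $f_N$ with $N$ hidden neurons, whose squared weights sum to at most $10\|f\|_{RBV^2}$, such that
\[
 \|f-f_N\|_{L^\infty(B_1^n)}\le C\,\|f\|_{RBV^2}\,N^{-\frac{n+3}{2n}}.
\]
\end{proposition}

The proof splits the ReLU into a polynomial of degree $L\approx nN^{1/n}$ and a remainder of total variation $O(1/L)$. The polynomial part is matched exactly, and the remainder is a mixture of half-space indicators. Controlling their discrepancy costs a factor $\sqrt n$, which the factor $n$ in $L$ more than repays.

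\paragraph*{Upper bounds on learning:}
Our main result is Theorem \ref{thm:main}, which we summarize here.

\begin{theorem}\label{thm:intro}
Let $\alpha>0$ and $\beta,q\ge1$. Let $h(x)=\Ind_{x_i\le f(x^{[i]})}$ with $\|f\|_{RBV^2}\le q$, and let $\mu$ be a probability measure on $B_1^d$ such that
\begin{equation}\label{eq:margin}
 \mu\big(\{x: |x_i-f(x^{[i]})|\le t\}\big)\le(\beta t)^\alpha\qquad\text{for all }t>0.
\end{equation}
Let $\Phi_{m,S}$ be a NN with two hidden layers that minimizes the penalized Hinge loss \eqref{eq:objective} with width $N=m$, on a sample $S$ of size $m$. Then
\begin{equation}\label{eq:rate}
 \EE_S\,\mu\big(\Ind_{\Phi_{m,S}\ge1/2}\ne h\big)\le C_\alpha\,r,\qquad\text{where}\quad r\coloneqq\Big(\frac{(\beta q)^p}{m}\Big)^{\frac{\alpha}{\alpha+p}}.
\end{equation}
The estimator uses no knowledge of $\alpha,\beta,q,i$, or $\mu$.
\end{theorem}

The setting of \eqref{eq:old} corresponds to $\alpha=1$ (see Remark \ref{rem:margin}). There the bound is at most
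\[
 C\,(\beta q)^{2/3}\,m^{-\frac{d+2}{3d}}.
\]
The proof has three parts:
\begin{enumerate}
\item The discrepancy estimate behind the approximation result also shows that networks of norm $R$ shatter at most $C(R/\gamma)^p$ points with margin $\gamma$.
\item The second hidden layer implements a sigmoid with a prescribed tail. A small Hinge loss then limits the number of training points with margin below $2^j$, for all $j$ at once.
\item We encode these points from large margins to small ones, each time only within the set found at the previous scale. The total code length contains neither $\log m$ nor $d$.
\end{enumerate}

\paragraph*{Lower bounds on learning:}
Theorem \ref{thm:lower} shows that, for $r\le1$, the minimax risk over all algorithms lies between
\[
 c_\alpha\,d^{-\frac{7\alpha}{2\alpha+4}}\,r\qquad\text{and}\qquad C_\alpha\,r .
\]
Hence the dependence on $m$, $q$, and $\beta$ in \eqref{eq:rate} is exact in every dimension. If $d-1\ge mr$, the power of $d$ can be omitted, so $C_\alpha$ cannot be replaced by a quantity that tends to zero with growing $d$. For smaller $d$, we do not close the polynomial gap between the two constants.

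\subsection{Related work}

\paragraph*{Approximation by shallow neural networks:}
The exponent $1/p$ comes from the approximation of zonoids by zonotopes. The lower bound for that problem is due to Bourgain, Lindenstrauss, and Milman \cite{blm}, and Matou\v{s}ek \cite{matousek} matched it for $n\ge4$. His theorem was transferred to NNs in \cite{bach,parhi,source}. Siegel \cite{siegel} obtained the rate for all $n$ and for higher powers of the ReLU. Siegel and Xu \cite{siegelxu} determined the $L^2$ entropy of these classes, and Yang and Shi \cite{yangshi} treat weighted classes on convex bodies. In all these results the constants depend on the dimension. We use the partial coloring and chaining scheme of \cite{matousek} and the reweighting of light neurons from \cite{siegel}. Integrating polynomials exactly is also a familiar device, see for example \cite{mhaskar}. What we add is the reduction to half-spaces through a single polynomial of high degree, which yields the absolute constant.

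\paragraph*{Estimation of classifiers with regular boundaries:}
Rates in terms of the entropy of the boundary class go back to Mammen and Tsybakov \cite{mammen}. Petersen and Voigtlaender \cite{pv} treat noiseless samples from the uniform distribution. For fixed $d$, their theory and the entropy exponent of \cite{siegelxu} already point to the exponent $(d+2)/(3d)$, so we claim no novelty for this number by itself. It exceeds the exponent in \eqref{eq:old} because $f$ has only $d-1$ variables.

The bounds for Hinge loss minimizers in \cite{kim,pv,source,gp1} lose a logarithm or a factor $m^\kappa$, and their constants depend on $d$. Under a margin condition with exponent $\alpha$, Garc\'ia and Petersen obtain the rate $m^{-\alpha/(\alpha+2)}\log m$ for Fourier-analytic Barron boundaries \cite{gp1}, and lower bounds for Barron, H\"older, and convex boundaries \cite{gp2}. We know of no earlier result in which a NN attains the exact rate for $RBV^2$ boundaries, even in fixed dimension, or in which any estimator attains it with a dimension-free constant.

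\paragraph*{Margin bounds:}
Iterating over several margin scales is an idea of Koltchinskii and Panchenko \cite{kp}. Uniform bounds that use a single scale need a logarithm in general, already for linear classifiers \cite{gkl}. At each scale we apply the disambiguation argument of Alon, Hanneke, Holzman, and Moran \cite{ahhm}.

\subsection{Structure of the paper}
Section \ref{sec:NN} describes the networks. Section \ref{sec:approx} contains the discrepancy estimate and the approximation result. The upper bound on learning is proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.

\section{Neural Networks}\label{sec:NN}

Let $\varrho(t)=\max\{0,t\}$. A \emph{shallow NN} is a function $x\mapsto\sum_{k=1}^Nv_k\varrho(w_k^\top x+b_k)$, and its \emph{path norm} is $\sum_k|v_k|\,|(w_k,b_k)|$. The path norm is at most $\frac12\sum_k(v_k^2+|w_k|^2+b_k^2)$. Rescaling each neuron turns this into an equality without changing the function.

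\begin{definition}
A \emph{score of width $N$} consists of an index $i\in[d]$ and parameters $\lambda,v_k,b_k\in\R$, $w_k\in\R^n$. Its realization and its \emph{size} are
\[
 g(x)=\sum_{k=1}^Nv_k\varrho(w_k^\top x^{[i]}+b_k)-\lambda x_i,\qquad
 \Omega(g)\coloneqq|\lambda|+\frac12\sum_{k=1}^N\big(v_k^2+|w_k|^2+b_k^2\big).
\]
\end{definition}

Note that $|g|\le\sqrt2\,\Omega(g)$ on $B_1^d$. We turn a score into a classifier by composing it with a fixed sigmoid.

\begin{definition}
For $m\in\N$, put $J\coloneqq\lceil\sqrt{\log_2m}\,\rceil$. Let $\ell\colon\R\to[0,2]$ be the non-increasing function given by
\[
 \ell(0)=1,\qquad \ell(2^j)=2^{-j^2-1}\quad(j=0,\dots,J),\qquad \ell(t)=0\quad(t\ge2^{J+1}),
\]
by linear interpolation between these nodes, and by $\ell(-t)=2-\ell(t)$. We set $G_m\coloneqq1-\ell/2$.
\end{definition}

The function $G_m$ vanishes near $-\infty$ and has its breakpoints among $\pm2^j$, $0\le j\le J+1$. Since $x_i=\varrho(x_i)-\varrho(-x_i)$, the composition $G_m\circ g$ is a ReLU NN with two hidden layers and architecture
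\[
 (d,\ N+2,\ 2J+4,\ 1).
\]
It takes values in $[0,1]$, and $G_m(g(x))\ge1/2$ if and only if $g(x)\ge0$.

\section{Approximation of \texorpdfstring{$RBV^2$}{RBV2} functions}\label{sec:approx}

\subsection{The set of \texorpdfstring{$RBV^2$}{RBV2} functions}

The space $RBV^2$ is usually introduced through the Radon transform. We only need its equivalent description by integral representations, see \cite[Lemma 2 and Remark 4]{parhi} and \cite[Section 3.1]{source}.

\begin{definition}
The space $RBV^2(B_1^n)$ consists of the functions
\begin{equation}\label{eq:rep}
 f(x)=\int_{\Sph^{n-1}\times[-1,1]}\varrho(w^\top x-b)\,d\nu(w,b)+a^\top x+a_0,\qquad x\in B_1^n,
\end{equation}
where $\nu$ is a finite signed measure, $a\in\R^n$, and $a_0\in\R$. The least total variation $\|\nu\|$ in such a representation is denoted by $RTV^2(f)$, and
\[
 \|f\|_{RBV^2}\coloneqq RTV^2(f)+|f(0)|+\sum_{k=1}^n|f(e_k)-f(0)|.
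\]
\end{definition}

A neuron $\varrho(w^\top x+b)$ with $|b|>|w|$ is affine on the ball. Hence every neuron has $RTV^2$ seminorm at most $|w|$.

\begin{lemma}\label{lem:path}
Every $f$ with $\|f\|_{RBV^2}\le q$ is a uniform limit on $B_1^n$ of shallow NNs of path norm at most $5q$.
\end{lemma}

\begin{proof}
Take \eqref{eq:rep} with $\|\nu\|=RTV^2(f)$. Evaluation at $0$ gives $|a_0|\le|f(0)|+\|\nu\|\le q$. The vector $(\varrho(w^\top e_k-b)-\varrho(-b))_{k=1}^n$ has Euclidean norm at most $|w|=1$. Therefore $|a|\le\sum_k|f(e_k)-f(0)|+\|\nu\|\le q$. Write $a^\top x+a_0=\varrho(a^\top x)-\varrho(-a^\top x)+a_0\varrho(1)$, and approximate the integral by Riemann sums. The path norm is at most $(3+\sqrt2)q$.
\end{proof}

\subsection{Approximation of \texorpdfstring{$RBV^2$}{RBV2} functions by neural networks}

\begin{proposition}\label{prop:approx}
Let $n,N\in\N$ and $f\in RBV^2(B_1^n)$ with $\|f\|_{RBV^2}\le q$. There is a shallow NN $f_N(x)=\sum_{k=1}^Nv_k\varrho(w_k^\top x+b_k)$ with
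\[
 \frac12\sum_{k=1}^N\big(v_k^2+|w_k|^2+b_k^2\big)\le5q\qquad\text{and}\qquad\|f-f_N\|_{L^\infty(B_1^n)}\le C_1\,q\,N^{-1/p}.
\]
\end{proposition}

The proof is given at the end of the section. We first list the known results on which it relies. We denote by $\gamma_E$ the standard Gaussian measure on a subspace $E\subset\R^K$.

\begin{itemize}
\item[(T1)] \emph{Partial coloring} \cite[Theorem 8]{rothvoss}. There are absolute constants $\eta,c_0\in(0,1)$ and $K_0\in\N$ such that the following holds for $K\ge K_0$. Let $E\subset\R^K$ have codimension at most $\eta K$, and let $Q\subset E$ be closed, convex, and symmetric with $\gamma_E(Q)\ge e^{-\eta K}$. Then $Q\cap[-1,1]^K$ contains a point with at least $c_0K$ coordinates in $\{\pm1\}$. We may and do assume $K_0\ge4/\eta$.

\item[(T2)] \emph{\v{S}id\'ak's inequality} \cite{sidak}. The Gaussian measure of a countable intersection of symmetric slabs is at least the product of their measures.

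\item[(T3)] \emph{Haussler's packing bound} \cite[Corollary 1]{haussler}. Let $\pi$ be a probability measure and $0<\delta\le1$. A family of measurable sets of VC dimension at most $n$ contains a $\delta$-net for the distance $\pi(U\triangle U')$ with at most $(50/\delta)^n$ elements.

\item[(T4)] \emph{Jackson's theorem in $L^1$} \cite[Chapter 7]{devore}. A $2\pi$-periodic function of bounded variation $F$ has $L^1$ distance at most $C\operatorname{Var}(F)/L$ from the trigonometric polynomials of degree less than $L$.
\end{itemize}

In addition, if $z_1,\dots,z_K$ lie in the unit ball of a Euclidean space of any dimension and $\xi$ is a standard Gaussian vector in $\R^K$, then
\begin{equation}\label{eq:contraction}
 \EE\sup_{|\theta|\le1}\Big|\sum_{k=1}^K\xi_k\varrho(\theta^\top z_k)\Big|\le2\,\EE\Big|\sum_{k=1}^K\xi_kz_k\Big|\le2\sqrt K.
\end{equation}
Indeed, the process is symmetric and vanishes at $\theta=0$, so dropping the absolute value costs a factor $2$. The Sudakov--Fernique inequality then applies because $\varrho$ is $1$-Lipschitz.

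The next lemma drives both the approximation and the estimation bounds.

\begin{lemma}\label{lem:key}
Let $K\ge K_0$, $z_1,\dots,z_K\in B_1^{n+1}$, and $u\in\R^K$. There is $a\in[-1,1]^K$ with $a^\top u=0$ and with at least $c_0K$ coordinates in $\{\pm1\}$ such that
\[
 \|a\|_*\coloneqq\sup_{\theta\in B_1^{n+1}}\Big|\sum_{k=1}^Ka_k\varrho(\theta^\top z_k)\Big|\le C_0K^{1-1/p}.
\]
\end{lemma}

\begin{proof}
Put $\kappa\coloneqq K^{1/n}$ and $\kappa_0\coloneqq1800/\eta$. Then $K^{1-1/p}=\sqrt K\,\kappa^{-3/2}$.

\emph{Step 1: The case $\kappa\le\kappa_0$.} Let $E=u^\perp$. Projecting $\xi$ onto $E$ does not increase $\EE\|\xi\|_*$, by Jensen's inequality. By \eqref{eq:contraction} and Markov's inequality, the set $Q=\{a\in E:\|a\|_*\le4\sqrt K\}$ has $\gamma_E(Q)\ge1/2\ge e^{-\eta K}$. Since $\sqrt K\le\kappa_0^{3/2}K^{1-1/p}$, (T1) gives the claim. From now on, $\kappa>\kappa_0$.

\emph{Step 2: Affine charts.} Take a $1$-net of $\Sph^n$ with at most $3^{n+1}\le9^n$ points. To each net point $\theta_0$ we attach the chart $\{\theta\in B_1^{n+1}:\theta^\top\theta_0=1/2\}$, which lies in an affine space of dimension $n$. Let $\Theta$ be the union of the charts. Every unit vector has inner product at least $1/2$ with some $\theta_0$. Hence every point of $B_1^{n+1}$ equals $t\theta$ with $\theta\in\Theta$ and $0\le t\le2$. By homogeneity, it suffices to bound the supremum over $\Theta$.

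\emph{Step 3: The polynomial part.} Let $L\coloneqq n\lfloor\eta\kappa/200\rfloor$. Then $L\ge n\eta\kappa/400$ and $1+L/n\le\eta\kappa/100$. Apply (T4) to $s\mapsto\Ind_{\cos s>0}$. The even part of the approximant is no worse, and it has the form $P'(\cos s)$ for a polynomial $P$ of degree at most $L$ with $P(-1)=0$. The substitution $b=\cos s$ shows that $\psi\coloneqq\varrho-P$ satisfies
\begin{equation}\label{eq:psi}
 0<V\coloneqq\int_{-1}^1|\psi'(b)|\,db\le\frac CL,\qquad\psi(t)=\int_{-1}^1\Ind_{t>b}\,\psi'(b)\,db\quad(|t|\le1).
\end{equation}
On each chart, $\theta\mapsto(P(\theta^\top z_k))_{k=1}^K$ is a polynomial map of degree at most $L$ in $n$ variables. Its values on $\Theta$ therefore span a subspace $W\subset\R^K$ with
\[
 \dim W\le9^n\binom{L+n}n\le\big(9e(1+L/n)\big)^n\le(\eta\kappa/4)^n\le\eta K/4.
\]

\emph{Step 4: Nets for the remainder.} Put $\Psi(\theta)\coloneqq(\psi(\theta^\top z_k))_{k=1}^K$. Let $\pi$ be the product of the uniform distribution on $[K]$ and the probability measure $V^{-1}|\psi'(b)|\,db$ on $[-1,1]$. Define $U_\theta\coloneqq\{(k,b):\theta^\top z_k>b\}$. By \eqref{eq:psi} and the Cauchy--Schwarz inequality,
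\[
 |\Psi(\theta)-\Psi(\theta')|^2\le KV^2\,\pi(U_\theta\triangle U_{\theta'}).
\]
As $\theta$ ranges over one chart, the sets $U_\theta$ have VC dimension at most $n$. Indeed, any $n+1$ affine functions of $n$ variables have a nontrivial linear combination that is constant, and this excludes one sign pattern.

Apply (T3) on every chart with $\delta=4^{-j}\kappa_0/\kappa$, for $j\ge0$. With $R\coloneqq V\sqrt{K\kappa_0/\kappa}$, we obtain Euclidean $2^{-j}R$-nets $\mathcal M_j\subset\Psi(\Theta)$ of cardinality
\[
 |\mathcal M_j|\le(450\cdot4^j\kappa/\kappa_0)^n\le4^{nj}\,\eta K/4.
\]

\emph{Step 5: Chaining.} Let $E$ be the orthogonal complement of $W\cup\mathcal M_0\cup\{u\}$. Its codimension is at most $\eta K$. For $j\ge1$ and $y\in\mathcal M_j$, choose $y'\in\mathcal M_{j-1}$ with $|y-y'|\le2^{1-j}R$. Put $t_j\coloneqq\sqrt{2nj\log8}$ and
\[
 Q\coloneqq\big\{a\in E:|a^\top(y-y')|\le t_j2^{1-j}R\ \text{ for all }j\ge1,\ y\in\mathcal M_j\big\}.
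\]
A slab of level $j$ has measure at least $1-e^{-t_j^2/2}=1-8^{-nj}\ge\exp(-2\cdot8^{-nj})$. Thus (T2) yields
\[
 \gamma_E(Q)\ge\exp\Big(-\frac{\eta K}2\sum_{j\ge1}2^{-nj}\Big)\ge e^{-\eta K}.
\]
Let $a\in Q$ be the point provided by (T1). Since $a\perp\mathcal M_0$, telescoping gives $|a^\top y|\le\sum_{j\ge1}t_j2^{1-j}R\le C\sqrt n\,R$ for every net point $y$. By density, the same holds on all of $\Psi(\Theta)$. As $a\perp W$, we conclude for $\theta\in\Theta$ that
\[
 \Big|\sum_ka_k\varrho(\theta^\top z_k)\Big|=|a^\top\Psi(\theta)|\le C\,\frac{\sqrt n}{n\kappa}\sqrt{\frac K\kappa}\le C\,K^{1-1/p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
If $N<4K_0$, take $f_N=0$. This suffices because $\|f\|_\infty\le5\sqrt2\,q$ and $N^{-1/p}\ge(4K_0)^{-2}$. Otherwise, put $N'\coloneqq\lfloor N/2\rfloor\ge2K_0$.

Consider $F(z)=\sum_{k=1}^M\varrho(\theta_k^\top z)$ on $B_1^{n+1}$, with $\sum_k|\theta_k|\le1$ and $M>N'$. After reordering, $|\theta_k|\le2/M$ for $k\le K\coloneqq\lceil M/2\rceil$. Apply Lemma \ref{lem:key} with $z_k=M\theta_k/2$ and $u_k=|\theta_k|$. Replacing $a$ by $-a$ if necessary, at least $c_0M/4$ of its coordinates equal $-1$.

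Now replace $\theta_k$ by $(1+a_k)\theta_k$ for $k\le K$. This preserves $\sum_k|\theta_k|$, leaves at most $(1-c_0/4)M$ nonzero terms, and changes $F$ uniformly by at most
\[
 \frac2M\,C_0K^{1-1/p}\le4C_0M^{-1/p}.
\]
Repeat until at most $N'$ terms remain. Summing backwards from the last step and using $1/2\le1/p\le2$, the total error is at most
\[
 4C_0(N')^{-1/p}\sum_{j\ge0}(1-c_0/4)^{j/2}\le CN^{-1/p}.
\]

By Lemma \ref{lem:path}, $f$ is within $qN^{-1/p}$ of $5q\,(F_+-F_-)(x,1)$. Here $F_\pm$ are sums of the above form whose vectors $\theta_k$ together have total length at most $1$. Reduce each of them to $N'$ terms, and note that $|(x,1)|\le\sqrt2$. The resulting NN has the required accuracy and path norm at most $5q$. Rescaling its neurons gives the bound on the weights.
\end{proof}

\section{Upper bounds on learning horizon functions}\label{sec:upper}

\begin{definition}
For $\alpha>0$ and $\beta,q\ge1$, let $\mathcal P_d(\alpha,\beta,q)$ be the set of pairs $(h,\mu)$ with the following properties. The function $h$ equals $\Ind_{x_i\le f(x^{[i]})}$ for some $i\in[d]$ and some $f\in RBV^2(B_1^n)$ with $\|f\|_{RBV^2}\le q$, and $\mu$ is a Borel probability measure on $B_1^d$ satisfying \eqref{eq:margin}.
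\end{definition}

\begin{remark}\label{rem:margin}
The tube compatibility of \cite{caragea,source} asks for \eqref{eq:margin} around the graph of \emph{every} measurable function, with $\alpha\le1$. We need it only around the true boundary. The statement of \cite[Theorem 4.5]{source} lists no such hypothesis, but its proof rests on \cite[Theorem 4.3]{source} with $\alpha=1$. Some hypothesis is necessary, since the class has infinite VC dimension by Lemma \ref{lem:interp}.

For a particular measure, $\beta$ may depend on $d$. With $\alpha=1$ and $i=d$, one can take $\beta=2$ for the uniform distribution on $\frac12B_1^n\times[-\frac12,\frac12]$, and $\beta=C\sqrt d$ for that on $B_1^d$.
\end{remark}

We first record the resulting improvement of the approximation theorem \cite[Theorem 4.3]{source}.

\begin{corollary}
Let $(h,\mu)\in\mathcal P_d(\alpha,\beta,q)$ and $N\in\N$. There is a ReLU NN $I_N$ with architecture $(d,N+2,2,1)$ and values in $[0,1]$ such that
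\[
 \mu(I_N\ne h)\le\big(C\beta q\,N^{-\frac{d+2}{2d-2}}\big)^\alpha.
\]
\end{corollary}

\begin{proof}
Take $f_N$ from Proposition \ref{prop:approx}. Put $\delta=qN^{-1/p}$, $g(x)=(f_N(x^{[i]})-x_i)/\delta$, and $I_N=\varrho(g)-\varrho(g-1)$. Then $I_N(x)=h(x)$ whenever $|x_i-f(x^{[i]})|>(C_1+1)\delta$. Now use \eqref{eq:margin}.
\end{proof}

\subsection{Estimation bounds}

For a label $y\in\{0,1\}$, write $\bar y\coloneqq2y-1$, and let $\phi(t)\coloneqq\max\{0,1-t\}$. As in \cite{source}, the empirical Hinge risk of $\Phi\colon B_1^d\to[0,1]$ on a sample $S=(x_k,y_k)_{k=1}^m$ is
\[
 \widehat{\mathcal E}_{\phi,S}(\Phi)\coloneqq\frac1m\sum_{k=1}^m\phi\big(\bar y_k(2\Phi(x_k)-1)\big).
\]
The function $2G_m-1=1-\ell$ is odd. Hence the Hinge loss of $G_m\circ g$ at $(x,y)$ equals $\ell(\bar yg(x))$. Our objective is
\begin{equation}\label{eq:objective}
 \mathcal L_S(g)\coloneqq\widehat{\mathcal E}_{\phi,S}(G_m\circ g)+\frac{\Omega(g)^p}m=\frac1m\Big(\sum_{k=1}^m\ell\big(\bar y_kg(x_k)\big)+\Omega(g)^p\Big).
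\end{equation}
It is continuous and coercive in the parameters, so it has a minimizer for every width. All estimators are assumed to depend measurably on $S$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $m\in\N$, and $(h,\mu)\in\mathcal P_d(\alpha,\beta,q)$. Let $r$ be as in \eqref{eq:rate}, and let $N\ge\min\{m,mr\}$. Let $S=(X_k,h(X_k))_{k=1}^m$ with independent $X_k\sim\mu$. Let $g_S$ minimize $\mathcal L_S$ over the scores of width $N$, and put $\Phi_{m,S}\coloneqq G_m\circ g_S$. Then
\[
 \EE_S\,\mu\big(\Ind_{\Phi_{m,S}\ge1/2}\ne h\big)\le C_\alpha\,r.
\]
Moreover, for every $t\ge1$, the misclassification probability is at most $C_\alpha r+Ct/m$ with probability at least $1-3e^{-t}$.
\end{theorem}

For $\alpha=1$, any width $N\ge(\beta q)^{2/3}m^{(2d-2)/(3d)}$ is admissible. This grows more slowly in $m$ than the width of order $m^{2d/(3d+3)}$ used in \cite{source}. We prepare the proof with two lemmas and a generalization bound.

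\begin{lemma}\label{lem:fat}
Let $R,\gamma>0$, $x_1,\dots,x_v\in B_1^d$, and $t_1,\dots,t_v\in\R$. Suppose that for every $s\in\{\pm1\}^v$ there is a score $g_s$, of any width, with $\Omega(g_s)\le R$ and $s_k(g_s(x_k)-t_k)\ge\gamma$ for all $k$. Then $v\le C_2(R/\gamma)^p$, where $C_2\ge1$.
\end{lemma}

\begin{proof}
Since $p<2$, it suffices to show $\gamma\le CRv^{-1/p}$. If $a\in\R^v$ and $s_ka_k=|a_k|$ for all $k$, then
\begin{equation}\label{eq:dual}
 2\gamma\|a\|_1\le\sum_ka_k\big(g_s(x_k)-g_{-s}(x_k)\big).
\end{equation}
The difference $g_s-g_{-s}$ is a shallow NN on $\R^d$ of path norm at most $4R$. Taking $a$ Gaussian and applying \eqref{eq:contraction} to the points $(x_k,1)/\sqrt2$ gives $\gamma\le CRv^{-1/2}$. This settles the case $v\le4K_0+8\log d$, because then $v^{3/(2n)}\le C$.

Now let $v>4K_0+8\log d$. Some index $i$ is used by at least $2^v/d$ of the scores $g_s$. By Hoeffding's inequality,
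\[
 2^v/d>2^ve^{-v/8}\ge\sum_{j<v/4}\binom vj.
\]
The Sauer--Shelah lemma therefore gives $I\subset[v]$ with $|I|\ge v/4\ge K_0$ on which scores with index $i$ realize all sign patterns. Apply Lemma \ref{lem:key} with $z_k=(x_k^{[i]},1)/\sqrt2$ and $u_k=(x_k)_i$, $k\in I$. Insert the resulting vector $a$ into \eqref{eq:dual}, written for $I$ and these scores. The terms containing $\lambda$ cancel because $a\perp u$. We obtain $2\gamma c_0|I|\le2\sqrt2\,R\,C_0|I|^{1-1/p}$, as required.
\end{proof}

A \emph{partial concept} on a finite set $I$ is a map $\chi\colon I\to\{0,1,*\}$. A class of partial concepts \emph{shatters} $U\subset I$ if every map $U\to\{0,1\}$ is the restriction of one of its members. The next lemma is due to Alon, Hanneke, Holzman, and Moran \cite{ahhm}. We repeat their argument because we need the ratio $M/v$ inside the logarithm.

\begin{lemma}\label{lem:disamb}
Let $0<v\le M$ and $|I|\le M$. Let $\mathcal C$ be a nonempty class of partial concepts on $I$ that shatters no set of cardinality greater than $v$. There is a family $\mathcal T$ of subsets of $I$ with $\log|\mathcal T|\le2v\log^2(eM/v)$ such that every $\chi\in\mathcal C$ admits $T\in\mathcal T$ with $\chi^{-1}(1)\subset T$ and $T\cap\chi^{-1}(0)=\varnothing$.
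\end{lemma}

\begin{proof}
For $u\ge0$, the number of subsets of $I$ with at most $u$ elements is at most
\begin{equation}\label{eq:binom}
 (M/v)^u(1+v/M)^{|I|}\le(M/v)^ue^v.
\end{equation}
Let $\sh(\mathcal Q)$ be the number of sets shattered by a class $\mathcal Q$. By \eqref{eq:binom}, $\sh(\mathcal C)\le(eM/v)^v$. With $\mathcal Q_{k,b}\coloneqq\{\chi\in\mathcal Q:\chi(k)=b\}$, we have
\[
 \sh(\mathcal Q_{k,0})+\sh(\mathcal Q_{k,1})\le\sh(\mathcal Q).
\]
Indeed, neither subclass shatters a set containing $k$, and if both shatter $U$, then $\mathcal Q$ shatters both $U$ and $U\cup\{k\}$.

Given $\chi\in\mathcal C$, run through $I$ in a fixed order, starting with $\mathcal Q=\mathcal C$. At $k$, let $b\in\{0,1\}$ maximize $\sh(\mathcal Q_{k,b})$, with ties resolved as $b=0$. If $\chi(k)\ne1-b$, output $b$. Otherwise, call $k$ a correction, output $1-b$, and replace $\mathcal Q$ by $\mathcal Q_{k,1-b}$.

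The set $T$ on which the output is $1$ has the required property, and it is determined by the set of corrections. Each correction at least halves $\sh(\mathcal Q)$, while $\sh(\mathcal Q)\ge1$ throughout because $\chi\in\mathcal Q$. So there are at most $u\coloneqq v\log_2(eM/v)$ corrections. By \eqref{eq:binom}, $\log|\mathcal T|\le u\log(M/v)+v\le2v\log^2(eM/v)$.
\end{proof}

The following bound holds for every distribution, including those with noisy labels.

\begin{proposition}\label{prop:gen}
Let $S$ consist of $m$ independent copies of a random pair $(X,Y)\in B_1^d\times\{0,1\}$, and put $\err(g)\coloneqq\PP(\bar Yg(X)\le0)$. For $t\ge1$, with probability at least $1-2e^{-t}$, all scores $g$ of all widths satisfy
\[
 \err(g)\le C\big(\mathcal L_S(g)+t/m\big).
\]
\end{proposition}

\begin{proof}
We find an absolute constant $A\ge4C_2$ such that, for every $K\in\N$, the event
\[
 \mathcal A_K\coloneqq\{\exists g:\ m\mathcal L_S(g)\le K\text{ and }m\err(g)>32AK\}
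\]
has probability at most $e^{-K}$. The claim then follows from a union bound over $K\ge t$ and the choice $K=\lceil m\mathcal L_S(g)+t\rceil$. The events in this proof are projections of Borel sets, and hence measurable in the completed probability space.

\emph{Step 1: Symmetrization.} Draw $2m$ independent examples $(x_k,y_k)$. Independently, form $I\subset[2m]$ by choosing one index uniformly from each pair $\{k,k+m\}$, and let $S$ be the sample indexed by $I$. The remaining examples form an independent copy of $S$. For $j\ge0$, put
\[
 D_j(g)\coloneqq\{k\in[2m]:\bar y_kg(x_k)\le2^j\},\qquad M_j\coloneqq AK\,2^{(j+2)^2}.
\]
If $m\err(g)>32AK$, then by Chebyshev's inequality the copy contains more than $16AK=M_0$ examples with $\bar yg(x)\le0$, with probability at least $1/2$. Consequently, $\PP(\mathcal A_K)\le2\PP(\mathcal B_K)$, where
\[
 \mathcal B_K\coloneqq\{\exists g:\ m\mathcal L_S(g)\le K\text{ and }|D_0(g)|>M_0\}.
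\]
Moreover, $m\mathcal L_S(g)\le K$ implies $\Omega(g)\le K^{1/p}$ and
\begin{equation}\label{eq:counts}
 |D_j(g)\cap I|\le2^{j^2+1}K\qquad\text{for all }j\ge0.
\end{equation}
For $j\le J$, this follows from the monotonicity of $\ell$. For $j>J$, it holds because $2^{j^2}\ge m$.

\emph{Step 2: A hierarchy of small families.} Condition on the $2m$ examples. Nothing in this step depends on $I$. For a score with $\Omega(g)\le K^{1/p}$, let $\chi_{g,j}$ be the partial concept that equals $1$ on $D_j(g)$, equals $0$ outside $D_{j+1}(g)$, and equals $*$ elsewhere. Apply Lemma \ref{lem:fat} with $t_k=3\cdot2^{j-1}\bar y_k$ and $\gamma=2^{j-1}$. It shows that a set shattered by the concepts of level $j$ has cardinality at most
\[
 C_2K2^{-p(j-1)}\le v_j\coloneqq4C_2K2^{-j/2}.
\]

Fix $j_*\in\N$ with $2^{j_*}\ge\sqrt2K^{1/p}$. Then $D_{j_*}(g)=[2m]$ for all these scores. Set $\mathcal T_{j_*}\coloneqq\{[2m]\}$. Given $\mathcal T_{j+1}$, take each $T\in\mathcal T_{j+1}$ with $|T|\le M_{j+1}$, and apply Lemma \ref{lem:disamb} to the restrictions $\chi_{g,j}|_T$, with $v=v_j$ and $M=M_{j+1}$. Let $\mathcal T_j$ be the union of the resulting families. We have
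\[
 \sum_{j\ge0}2v_j\log^2\frac{eM_{j+1}}{v_j}\le8C_2K\sum_{j\ge0}2^{-j/2}\big(\log(eA)+(j+3)^2+j\big)^2\le CK\log^2(eA).
\]
We now fix $A$ so large that the right-hand side is at most $AK$. Then $|\mathcal T_j|\le e^{AK}$ for $0\le j\le j_*$.

\emph{Step 3: Finding an unbalanced set.} Let $g$ witness $\mathcal B_K$. Starting from $T_{j_*}=[2m]$, we choose sets $T_j\in\mathcal T_j$ with
\[
 D_j(g)\subset T_j\subset D_{j+1}(g).
\]
The step from $j+1$ to $j$ is possible whenever $|T_{j+1}|\le M_{j+1}$, because $D_j(g)\subset D_{j+1}(g)\subset T_{j+1}$. Since $|D_0(g)|>M_0$, we must arrive at some $j\ge0$ with $|T_j|>M_j$. By \eqref{eq:counts}, this set satisfies
\[
 |T_j\cap I|\le2^{(j+1)^2+1}K\le M_j/4<|T_j|/4.
\]

For a fixed set $T$, the variable $|T\cap I|-|T|/2$ is a sum of at most $|T|$ independent symmetric variables with values $\pm1/2$. Hoeffding's inequality gives $\PP(|T\cap I|\le|T|/4)\le e^{-|T|/8}$. Since $M_j/8\ge2^{j+1}AK$ and $A\ge4$, we conclude that
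\[
 \PP(\mathcal B_K)\le\sum_{j\ge0}e^{AK-M_j/8}\le2e^{-AK}\le\tfrac12e^{-K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $r<1$. Then $N\ge mr\ge1$. Put $\epsilon\coloneqq r^{1/\alpha}/\beta$, so that
\[
 (\beta\epsilon)^\alpha=r\qquad\text{and}\qquad(q/\epsilon)^p=mr.
\]
Proposition \ref{prop:approx} gives $f_N$ with $\|f-f_N\|_\infty\le C_1\epsilon$. Multiplying its weights by $\epsilon^{-1/2}$ and taking $\lambda=1/\epsilon$, we see that
\[
 g^*(x)\coloneqq\big(f_N(x^{[i]})-x_i\big)/\epsilon
\]
is a score of width $N$ with $\Omega(g^*)\le6q/\epsilon$. In particular, $\Omega(g^*)^p/m\le36r$.

Let $X\sim\mu$, $Y=h(X)$, and $Z\coloneqq\bar Yg^*(X)$. For $x\in B_1^d$ and $y=h(x)$, we have $\bar yg^*(x)\ge|x_i-f(x^{[i]})|/\epsilon-C_1$. Thus \eqref{eq:margin} gives $\PP(Z\le2^j)\le(2^j+C_1)^\alpha r$, and
\[
 \EE\,\ell(Z)\le2\,\PP(Z\le1)+\sum_{j\ge0}2^{-j^2-1}\,\PP(Z\le2^{j+1})\le C_\alpha r.
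\]
Since $0\le\ell\le2$, we have $\EE e^{\ell(Z)/2}\le e^{\EE\ell(Z)}$. By Markov's inequality, with probability at least $1-e^{-t}$,
\[
 \widehat{\mathcal E}_{\phi,S}(G_m\circ g^*)\le2\,\EE\,\ell(Z)+2t/m.
\]
On this event, $\mathcal L_S(g_S)\le\mathcal L_S(g^*)\le C_\alpha r+2t/m$. The misclassification probability of $\Phi_{m,S}$ is at most $\err(g_S)$, so Proposition \ref{prop:gen} proves the tail bound. Integrating it over $t$ and using $1/m\le r$ proves the bound in expectation.
\end{proof}

\begin{remark}
The penalty serves to make the estimator adaptive. If $r$ is known, the same proof applies to a plain empirical Hinge loss minimizer over the networks $G_m\circ g$ with $\Omega(g)\le6(mr)^{1/p}$. Indeed, this set contains $G_m\circ g^*$, and the penalty is at most $36r$ on it. In both versions the hypothesis set differs from that of \cite{source}: the sigmoid is fixed, and we control the sum of the squared weights instead of their maximum. As in \cite{source}, nothing is claimed about the cost of computing a minimizer.
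\end{remark}

\section{Lower bounds on learning horizon functions}\label{sec:lower}

Let $\mathfrak M\coloneqq\inf_{\hat h}\sup_{(h,\mu)\in\mathcal P_d(\alpha,\beta,q)}\EE_S\,\mu(\hat h_S\ne h)$, where the infimum runs over all estimators based on $m$ samples.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $m\in\N$, $\alpha>0$, and $\beta,q\ge1$.
\begin{enumerate}
\item[(i)] If $r\le1$, then $\mathfrak M\ge c_\alpha\,d^{-7\alpha/(2\alpha+4)}\,r$.
\item[(ii)] If $r\le1$ and $mr\le d-1$, then $\mathfrak M\ge c_\alpha\,r$.
\item[(iii)] If $\mu$ is the uniform distribution on $B_1^d$, every estimator has expected risk at least $c_d\,m^{-(d+2)/(3d)}$ for some horizon function with $\|f\|_{RBV^2}\le1$.
\end{enumerate}
All three bounds remain true under the normalization $f(0)=0$ imposed in \cite{source}.
\end{theorem}

We need a converse of Lemma \ref{lem:fat}. It uses spherical harmonics, as do \cite{blm,bach}, and the averaging identity behind volume sampling \cite{avron}.

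\begin{lemma}\label{lem:interp}
There is $c_1\in(0,1/4]$ with the following property. Let $K\in\N$, and let either $\zeta=d^{-7/4}$, or $\zeta=1$ and $K\le n$. Then there are $x_1,\dots,x_K\in B_1^n$ such that every $y\in\R^K$ with $\|y\|_\infty\le c_1\zeta K^{-1/p}$ equals $(f(x_k))_{k=1}^K$ for some $f$ with $f(0)=0$ and $\|f\|_{RBV^2}\le1$.
\end{lemma}

\begin{proof}
The attainable vectors form a convex set. It therefore suffices to attain all vertices of a centered box whose half-sides are at least $c_1\zeta K^{-1/p}$.

Suppose $\zeta=1$ and $K\le n$. Take $x_k=-e_k$. For $s\in\{\pm1\}^K$, put $w_\pm=-K^{-1/2}\sum_{k:s_k=\pm1}e_k$ and $f(x)=\frac12(\varrho(w_+^\top x)-\varrho(w_-^\top x))$. This function vanishes at $0,e_1,\dots,e_n$, so its norm is at most $1$. It satisfies $f(x_k)=s_k/(2\sqrt K)$, which suffices because $1/p\ge1/2$. We turn to the case $\zeta=d^{-7/4}$.

\emph{Step 1: The cosine transform.} Let $\sigma$ be the uniform probability measure on $\Sph^n\subset\R^d$. The operator $\mathcal K\psi(z)=\int|\theta^\top z|\,\psi(\theta)\,d\sigma(\theta)$ multiplies the spherical harmonics of even degree $j$ by a number $\Lambda_j$, where
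\[
 \Lambda_0=\int|\theta_1|\,d\sigma\ge(3d)^{-1/2},\qquad\Lambda_{j+2}=-\frac{j-1}{j+n+2}\,\Lambda_j;
\]
see \cite[Section 3.4]{groemer}. For even $L$, the harmonics of degrees $0,2,\dots,L$ span a space $\Pi_L$ of dimension $D_L=\binom{L+n}n$. Let $L$ be the least even number with $D\coloneqq D_L\ge128dK$. Then $L\ge2$, and $D_{L-2}\ge((L-2+n)/n)^n$ shows that $L+n\le CdK^{1/n}$. The recursion gives
\[
 \Lambda_L^2D=\Lambda_0^2\prod_{j=0,2,\dots,L-2}\Big(\frac{j-1}{j+1}\Big)^2\,\frac{j+1}{j+2}\cdot\frac{j+n+1}{j+n+2}
 \ge\frac1{3d}\cdot\frac1{L^2}\cdot\frac1{\sqrt{2L}}\cdot\sqrt{\frac n{L+n}}.
\]
Here the first factors telescope, and for the others we used $(t+1)/(t+2)\ge\sqrt{t/(t+2)}$ for $t\ge1$. Hence
\begin{equation}\label{eq:eig}
 \Lambda_L^2D\ge c\,d^{-7/2}K^{-3/n}.
\end{equation}
Since $|\Lambda_j|$ decreases, every $P\in\Pi_L$ equals $\mathcal K\psi$ for some $\psi$ with $\|\psi\|_{L^2(\sigma)}\le\|P\|_{L^2(\sigma)}/|\Lambda_L|$.

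\emph{Step 2: Restriction to a band.} Let $Z\coloneqq\{z\in\Sph^n:1/(4d)\le z_d^2\le16/d\}$. We have $\int z_d^2\,d\sigma=1/d$ and $\int z_d^4\,d\sigma\le3/d^2$. The Paley--Zygmund and Markov inequalities give $\sigma(Z)\ge3/16-1/16=1/8$.

The quadratic form $P\mapsto\int_ZP^2\,d\sigma$ on $\Pi_L\subset L^2(\sigma)$ has eigenvalues in $[0,1]$. By rotation invariance of $\Pi_L$, its trace is $\sigma(Z)D\ge D/8$. So at least $D/16$ eigenvalues are at least $1/16$. Put $\tau\coloneqq1/(4\sqrt d)$. Within the span of the corresponding eigenvectors, let $W$ be the subspace of functions that vanish in the $d$ directions $(0,\tau),(e_1,\tau),\dots,(e_n,\tau)$. Then
\[
 D'\coloneqq\dim W\ge D/32\ge4K,\qquad\|P\|_{L^2(\sigma)}^2\le16\int_ZP^2\,d\sigma\quad(P\in W).
\]

\emph{Step 3: Choice of points.} Let the components of $\varphi\colon Z\to\R^{D'}$ be a basis of $W$ that is orthonormal in $L^2(Z,\sigma)$. For $z_1,\dots,z_{2K}\in Z$, let $\Gamma$ be the Gram matrix of the vectors $\varphi(z_k)$, and let $\Gamma_k$ be $\Gamma$ without its $k$-th row and column. The determinant $\det\Gamma$ is $\det\Gamma_k$ times the squared distance of $\varphi(z_k)$ from the span of the other vectors. Since $\int_Z\varphi\varphi^\top d\sigma$ is the identity,
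\[
 \int_Z\det\Gamma\,d\sigma(z_k)=(D'-2K+1)\det\Gamma_k.
\]
Iterating this identity shows that $\int_{Z^{2K}}\det\Gamma>0$. As $\sigma(Z)\le1$, it also gives
\[
 \int_{Z^{2K}}\sum_k\det\Gamma_k\le\frac{2K}{D'-2K+1}\int_{Z^{2K}}\det\Gamma.
\]
We can therefore fix points with $\det\Gamma>0$ and $\tr\Gamma^{-1}=\sum_k\det\Gamma_k/\det\Gamma\le128K/D$.

For $s\in\{\pm1\}^{2K}$, the least value of $\int_ZP^2\,d\sigma$ over $P\in W$ with $P(z_k)=s_k$ for all $k$ is $s^\top\Gamma^{-1}s$. Its average over $s$ is $\tr\Gamma^{-1}$, so it is at most $256K/D$ for at least $2^{2K-1}>\sum_{j<K}\binom{2K}j$ sign vectors. By the Sauer--Shelah lemma and after relabeling, every $s\in\{\pm1\}^K$ is interpolated at $z_1,\dots,z_K$ by some $P_s\in W$ with $\|P_s\|_{L^2(\sigma)}^2\le CK/D$. By \eqref{eq:eig}, $P_s=\mathcal K\psi_s$ with $\|\psi_s\|_{L^2(\sigma)}\le Cd^{7/4}K^{1/p}$.

\emph{Step 4: Transfer to the ball.} Define
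\[
 f_s(x)\coloneqq\int|\theta^\top(x,\tau)|\,\psi_s(\theta)\,d\sigma(\theta)=|(x,\tau)|\;P_s\Big(\frac{(x,\tau)}{|(x,\tau)|}\Big).
\]
This function vanishes at $0,e_1,\dots,e_n$. Since $|t|=\varrho(t)+\varrho(-t)$, we get $\|f_s\|_{RBV^2}\le2\|\psi_s\|_{L^1(\sigma)}\le Cd^{7/4}K^{1/p}$. Define $x_k$ by $(x_k,\tau)=\tau z_k/(z_k)_d$. Then $|(x_k,\tau)|\in[1/16,1/2]$, and $f_s(x_k)=|(x_k,\tau)|\,s_k$ because $P_s$ is even. Dividing $f_s$ by $Cd^{7/4}K^{1/p}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the standard hypercube argument. Let $Z_1,\dots,Z_K$ be disjoint sets of measure $\mu(Z_k)=\omega/K$. Let $h_s$, $s\in\{\pm1\}^K$, be classifiers that equal $(1+s_k)/2$ on $Z_k$ and coincide almost everywhere outside these sets. Draw $s$ uniformly. If the sample misses $Z_k$, then it carries no information about $s_k$. Every estimator thus has average risk at least
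\begin{equation}\label{eq:cube}
 \frac\omega2\Big(1-\frac\omega K\Big)^m\ge\frac\omega2\Big(1-\frac{m\omega}K\Big).
\end{equation}

\emph{Parts (i) and (ii).} Let $\zeta=d^{-7/4}$ in (i) and $\zeta=1$ in (ii). With $c_2\coloneqq c_1/4$, put
\[
 \bar r\coloneqq\zeta^{\frac{\alpha p}{\alpha+p}}\,r,\qquad K\coloneqq\lceil m\bar r\rceil,\qquad\epsilon\coloneqq c_2\,\bar r^{1/\alpha}/\beta=c_2\,q\,\zeta\,(m\bar r)^{-1/p}.
\]
In (ii), we have $K\le n$. If $K\ge2$, then $K\le2m\bar r$, and so $\epsilon\le c_1q\zeta K^{-1/p}$. If $K=1$, then $K\le n$ and $\epsilon\le c_1q$. In each case, Lemma \ref{lem:interp} gives points $x_k$ and functions $f_s$ with $f_s(0)=0$, $\|f_s\|_{RBV^2}\le q$, and $f_s(x_k)=\epsilon s_k$.

Let $\omega\coloneqq(\beta\epsilon)^\alpha=c_2^\alpha\bar r$. Let $\mu$ put mass $\omega/K$ on each point $(x_k,0)$ and mass $1-\omega$ on $e_d$. These points have vertical distance $\epsilon$ and $1$, respectively, from the graph of every $f_s$. Hence \eqref{eq:margin} holds with $i=d$. Since $m\omega/K\le c_2^\alpha$, \eqref{eq:cube} gives
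\[
 \mathfrak M\ge\tfrac12c_2^\alpha(1-c_2^\alpha)\,\bar r.
\]
It remains to note that $\frac74\cdot\frac{\alpha p}{\alpha+p}\le\frac{7\alpha}{2\alpha+4}$.

\emph{Part (iii).} We use the embedding $RTV^2(f)\le C_d\|f\|_{H^{(n+3)/2}(\R^n)}$ of Mao, Siegel, and Xu \cite{mao}. Let $K=\lceil m^{p/(1+p)}\rceil$. Take $K$ disjoint balls of equal radius $c_dK^{-1/n}$ in $\frac12B_1^n\setminus\{0\}$. Let $\varphi_1,\dots,\varphi_K$ be translated and dilated copies of a fixed smooth bump with values in $[0,1]$, supported in these balls.

Interpolation between $L^2$ and $H^{n+3}$ gives $\|\sum_ks_k\varphi_k\|_{H^{(n+3)/2}}\le C_dK^{1/p}$. Hence $f_s\coloneqq\delta K^{-1/p}\sum_ks_k\varphi_k$ has $RBV^2$ norm at most $1$ if $\delta=\delta_d\le1/2$ is small enough. The sets
\[
 Z_k=\{x:|x_d|<\delta K^{-1/p}\varphi_k(x^{[d]})\}
\]
lie in $B_1^d$ and have equal measure. Their total measure is $\omega=c_d'\delta K^{-1/p}$. After decreasing $\delta$, we have $m\omega/K\le1/2$. Now \eqref{eq:cube} gives the lower bound $\omega/4\ge c_d\,m^{-1/(1+p)}$, and $1/(1+p)=(d+2)/(3d)$.
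\end{proof}

\end{document}
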